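# Smooth marginals under an infinite shuffle of min: minimax rates beyond log n/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einmahl and van den Akker constructed a copula under which continuous marginals can be estimated at rate $\log n/n$, and called it a best copula. We ask what it delivers for smooth marginals, and whether it remains best. Let the marginal of interest lie in a Hölder ball of order $s>1$ on $[0,1]$, with density bounded away from zero. If the other marginal lies in such a ball of order $t\ge s$, the minimax rate in sup-norm is $(\log n/n)^s$, the rate of noiseless interpolation. For $1<t<s$ it is $n^{-s(t+1)/(s+1)}$ up to logarithmic factors. If the other marginal is merely continuous, it is exactly $n^{-2s/(s+1)}$. No copula beats $(\log n/n)^s$, and we construct one that attains this rate for every $s$ with the other marginal merely continuous. So the original copula remains best precisely when $t\ge s$.

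KEYWORDS: copula, minimax rate, noiseless interpolation, superefficient estimation

JEL CODES: C13, C14

## 1. Introduction

The copula of a bivariate sample, when known, carries information about the marginals $F$ and $G$. This was noticed by Klaassen and Wellner (1997) and developed by Chen, Fan, and Tsyrennikov (2006) and Segers, van den Akker, and Werker (2008). For smooth copulas the gain is a smaller asymptotic variance at the rate $n^{-1/2}$. Einmahl and van den Akker (2011) showed that the rate itself can change. Under their copula $C$, which flips every second binary digit of a uniform variable, any continuous $F$ can be estimated at rate $\log n/n$. They regard $C$ as a best copula because the largest gap in the sample stops every estimator concentrated on the observations from doing better.

Gaps matter less when $F$ is smooth. From exact values at $n$ random points, a function of Hölder smoothness $s$ can be recovered in sup-norm at rate $(\log n/n)^s$, and no faster (Bauer et al., 2017; see also Kohler and Krzyżak, 2013). Is knowing $C$ as good as being told the values of $F$ at the observations? And is $C$ still a best copula?

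We answer both questions for Hölder balls of distribution functions on $[0,1]$ with densities bounded away from zero. The answer depends on the smoothness $t$ of the nuisance marginal $G$, where $t=1$ stands for mere continuity. Under $C$ the minimax exponent for $F$ is
$$\frac{s\,(1+\min\{s,t\})}{1+s}.$$
Hence both answers are yes if $t\ge s$, and no otherwise. In the latter case a different copula recovers the full rate $(\log n/n)^s$. We are not aware of earlier rates faster than $1/n$ for a nonparametric class of marginals.

Section 2 describes the two copulas. Section 3 states the results and proves the upper bounds, and Section 4 proves the lower bounds. These match up to constants, except for a logarithmic factor under $C$ when $1<t<s$.

## 2. The copulas

For $\omega\in\{0,1\}^{\mathbb N}$ write $\langle\omega\rangle=\sum_k\omega_k2^{-k}$, and let $\tilde\omega$ be $\omega$ with its even-numbered terms flipped. If $\omega$ consists of fair coin tosses, the law of $(\langle\omega\rangle,\langle\tilde\omega\rangle)$ is the copula $C$. It lives on the compact set
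$$\mathcal S=\{(\langle\omega\rangle,\langle\tilde\omega\rangle):\omega\in\{0,1\}^{\mathbb N}\},$$
which is symmetric about the diagonal. Put $T(u)=\langle\tilde\omega\rangle$, where $\omega$ is the binary expansion of $u$ (the terminating one if there are two). Then $T$ preserves Lebesgue measure, and $C$ is the law of $(U,T(U))$ with $U$ uniform.

A *dyadic interval* is an interval $J=[(p-1)2^{-l},p2^{-l}]\subset[0,1]$, and $|J|$ denotes its length. A point has *level* $m$ if it is an odd multiple of $2^{-m}$. We use two properties of $\mathcal S$.

**(P1)** There is a permutation $J\mapsto J'$ of the dyadic intervals, preserving lengths and inclusions, such that $v\in J'$ whenever $(u,v)\in\mathcal S$ and $u$ is interior to $J$.

**(P2)** Let $x$ have level $m$, put $h=2^{-m-2}$, and write $[x-4h,x+4h]'=[z,z+8h]$. If $(u_1,v_1),(u_2,v_2)\in\mathcal S$ and $x-h<u_1<x<u_2<x+h$, then one of $v_1,v_2$ lies in $[z+h,z+2h]$ and the other in $[z+6h,z+7h]$. In particular $|v_1-v_2|\ge2^{-m}$.

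Property (P1) holds because the first $l$ digits of $\omega$ and of $\tilde\omega$ determine each other. For (P2), note that $u_1$ and $u_2$ share their first $m-1$ digits and continue with $011$ and $100$. Flipping turns these blocks into $001$ and $110$, in some order.

The second copula reads the digits of $U$ at a random speed. For $d\in\mathbb N$ let
$$T_d(u)=\langle\tilde\eta\rangle,\qquad \eta=(\omega_d,\omega_{2d},\omega_{3d},\dots),$$
with $\omega$ the expansion of $u$. Let $N$ be independent of $U$, with $\mathbb P(N=d)=2^{-d}$, and set
$$V=2^{-N}\big(1+T_N(U)\big).$$
Given $N=d$, the variable $V$ is uniform on $[2^{-d},2^{1-d}]$. So the law of $(U,V)$ is a copula, which we call $C^*$. The argument for (P2), applied to $\eta$, gives the following.

**(P3)** Let $x$ have level $kd$ and put $h=2^{-k-2}$. If $x-h^d<u_1<x<u_2<x+h^d$, then $T_d(u_1)$ and $T_d(u_2)$ lie in $[h,1-h]$ and differ by at least $4h$.

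## 3. The estimators and their limiting behavior

We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with a known copula and unknown marginals $F$ and $G$. The marginal empirical distribution functions are $F_n$ and $G_n$. We write $I$ for the identity on $[0,1]$ and $L=\log n/n$.

For $s>1$ and $r=\lceil s\rceil-1$, let $\|a\|_s$ be $\max_{j\le r}\|a^{(j)}\|_\infty$ plus the $(s-r)$-Hölder seminorm of $a^{(r)}$ on $[0,1]$. Fix $\Lambda>1$. Let $\mathcal F_s$ consist of the distribution functions with
$$F(0)=0,\qquad F(1)=1,\qquad \|F-I\|_s\le\Lambda,\qquad F'\ge1/\Lambda\ \text{ on }[0,1].$$
By convention, $\mathcal F_1$ is the set of *all* continuous distribution functions on $\mathbb R$. For $s>1$, $t\ge1$ and a copula $\bar C$, the minimax risk is
$$R_n(\bar C)=\inf_{\check F_n}\ \sup_{F\in\mathcal F_s,\,G\in\mathcal F_t}\mathbb E\|\check F_n-F\|_\infty ,$$
where the infimum is over all estimators. Throughout, $c$ and $K$ are positive constants that depend only on $(s,t,\Lambda)$ and may change from line to line. All statements are for $n$ sufficiently large.

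Under $C$, call $(\tilde F,\tilde G)\in\mathcal F_s\times\mathcal F_t$ *compatible* if $\|\tilde F-F_n\|_\infty\le n^{-1/3}$ and
$$(\tilde F(X_i),\tilde G(Y_i))\in\mathcal S,\qquad i=1,\dots,n.$$
Our estimator $\hat F_n$ is the first member of any compatible pair.

Under $C^*$, our estimator $\hat F_n^*$ is any $\tilde F\in\mathcal F_s$ with $\|\tilde F-F_n\|_\infty\le n^{-1/3}$ such that, for each $i$,
$$\big|G_n(Y_i)-2^{-d}\big(1+T_d(\tilde F(X_i))\big)\big|\le n^{-1/3}\quad\text{for some }d\in\mathbb N .$$
In both cases we take $I$ if there is no solution. The constraints are Borel, so universally measurable choices exist. Our bounds hold for every choice.

Define
$$r_n=\begin{cases}(\log n/n)^s,& t\ge s;\\ (\log n/n)^{s(t+1)/(s+1)},&1<t<s;\\ n^{-2s/(s+1)},&t=1.\end{cases}$$

**Theorem 3.1** *Let $s>1$ and $t\ge1$. Under the copula $C$,*
$$\sup_{F\in\mathcal F_s,\,G\in\mathcal F_t}\mathbb P\big(\|\hat F_n-F\|_\infty>Kr_n\big)\le Kn^{-s-2},\tag{1}$$
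*and hence $R_n(C)\le Kr_n$. Conversely, $R_n(C)\ge cr_n$ if $t\ge s$ or $t=1$, and $R_n(C)\ge cr_n(\log n)^{-2t-7}$ if $1<t<s$.*

**Theorem 3.2** *Let $s>1$ and $t\ge1$. Every copula $\bar C$ satisfies $R_n(\bar C)\ge c(\log n/n)^s$. Under $C^*$, the estimator $\hat F_n^*$ satisfies (1) with $(\log n/n)^s$ in place of $r_n$, and hence $R_n(C^*)\le K(\log n/n)^s$.*

Thus the single copula $C^*$ is best for all $(s,t)$. The copula $C$ is best for $t\ge s$ and loses a power of $n$ for $t<s$.

**Remark 1** *By the Borel–Cantelli lemma, (1) gives $\limsup_n\|\hat F_n-F\|_\infty/r_n\le K$ a.s. This does not conflict with the lower bound of Einmahl and van den Akker (2011), since $\hat F_n$ does not concentrate on the observations.*

**Remark 2** *By (2) below, the density is estimated with error $\|\hat F_n'-F'\|_\infty\le Kr_n^{1-1/s}$ outside the event in (1). For $t\ge s$ this is $(\log n/n)^{s-1}$. From the $X_i$ alone the optimal rate is $(\log n/n)^{(s-1)/(2s-1)}$ (Has'minskii, 1978).*

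**Remark 3** *Here is an informal explanation of the exponent for $t<s$. The marginal $G$ can be located to about $n^{-t}$, so only the $n^t$ largest jumps of $T$ are visible. A perturbation of $F$ with height $\delta$ and width $\delta^{1/s}$ moves about $n\cdot n^t\delta^{1+1/s}$ observations across these jumps. It is detected once this number exceeds one. The same balance governs boundary estimation (Korostelev and Tsybakov, 1993), here with effective sample size $n^{t+1}$.*

**Remark 4** *The estimators use $\Lambda$ and the smoothness indices, and we make no claim about computing them efficiently. We have not determined the exact power of $\log n$ for $1<t<s$.*

We need two standard facts about Hölder norms of order $s>1$. Bounds on $\|\cdot\|_s$ are preserved, up to constants, by composing and inverting increasing bijections of $[0,1]$ whose derivatives are bounded below. Also, the interpolation inequality gives
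$$\|a\|_s\le K\quad\Longrightarrow\quad\|a'\|_\infty\le K\|a\|_\infty^{1-1/s}.\tag{2}$$

PROOF OF (1): Put $U_i=F(X_i)$ and $V_i=G(Y_i)$. Let $J$ be a dyadic interval of length $2^{-l}$, and let $l<m<j$. Define $E^+(J,m,j)$ and $E^-(J,m,j)$ as the unions of the intervals $(x-2^{-j},x)$ and $(x,x+2^{-j})$, respectively, over all $x\in J$ of level $m$. Each has measure $|J|2^{m-j-1}$.

Let $K_0=s+4$, and let $\Omega$ be the event that

- $\|F_n-F\|_\infty\le n^{-1/3}$, and
- every set $E^\pm(J,m,j)$ with $j\le\log^2n$ and measure at least $K_0L$ contains some $U_i$ and some $V_i$.

There are at most $4n\log^4n$ such sets. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\mathbb P(\Omega^c)\le Kn^{-s-2}$. We work on $\Omega$, where the true pair is a.s. compatible.

For any compatible pair put $\varphi=\tilde F\circ F^{-1}$ and $\psi=\tilde G\circ G^{-1}$, with $G^{-1}$ the quantile function. Let
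$$a=\varphi-I,\qquad A=\|a\|_\infty=\|\tilde F-F\|_\infty\le2n^{-1/3},\qquad B=\sup_{0<v<1}|\psi(v)-v|.$$
The map $\psi$ is nondecreasing, and both $(U_i,V_i)$ and $(\varphi(U_i),\psi(V_i))$ belong to $\mathcal S$. Assume $A>0$. Since $\|a\|_s\le K$, (2) provides a dyadic interval $J_0$ and an integer $j_0$ with
$$|J_0|\ge cA^{1/s},\qquad |a|\ge A/2\ \text{ on }J_0,\qquad A/4<2^{-j_0}\le A/2.\tag{3}$$
We take $a$ positive on $J_0$. For negative $a$, use $E^-$ instead of $E^+$ below.

*Step 1: $B\le K(A+L)$.* Let $2^{-l}$ be the smallest power of two that is at least $4A+4K_0L$. Each dyadic $J$ of this length has some $U_i$ in $E^+(J,l+1,l+2)$, and hence in its open middle half. Then $\varphi(U_i)$ is interior to $J$, so (P1) puts both $V_i$ and $\psi(V_i)$ in $J'$. As $J'$ runs through all dyadic intervals of length $2^{-l}$, monotonicity of $\psi$ gives $B\le2^{1-l}$.

*Step 2: for a large constant $K_1$,*
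$$A>K_1L^s\quad\Longrightarrow\quad B\ge cA^{1/s}\min\{1,A/L\}.\tag{4}$$
Let $2^{-m}$ be the largest power of two not exceeding
$$|J_0|\min\{1/2,\ A/(8K_0L)\}.$$
This quantity is at least $16A$ for $K_1$ large, by (3) and because $A\le 2n^{-1/3}$ and $s>1$. Hence $2^{-m-2}>A$ and $m<j_0\le\log^2n$. The set $E^+(J_0,m,j_0)$ has measure at least $K_0L$, so it contains some $U_i$. For the corresponding point $x$ of level $m$ we have
$$x-A<U_i<x<\varphi(U_i)<x+A .$$
Now (P2) gives $B\ge|\psi(V_i)-V_i|\ge2^{-m}$, which proves (4).

*Step 3: the case $t>1$.* For any $t\ge1$, the inequality $A>L$ would give $cA^{1/s}\le B\le KA$, which is impossible for large $n$. So $A\le L$ and $B\le KL$, and (4) becomes
$$A\le KL^s+K(LB)^{s/(s+1)}.\tag{5}$$
If $t>1$, then $\|\psi-I\|_t\le K$. As $\mathcal S$ is symmetric and $B\le KL$, Step 2 applies with the coordinates interchanged. It yields
$$B\le KL^t+K(LA)^{t/(t+1)}.$$
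With $\nu=\min\{s,t\}$, the two inequalities imply
$$\max\{A,B\}\le KL^\nu+K\big(L\max\{A,B\}\big)^{\nu/(\nu+1)},$$
and so $\max\{A,B\}\le KL^\nu$. Inserting this in (5) gives $A\le Kr_n$.

*Step 4: the case $t=1$.* From (5) and $B\le KL$ we get $A\le KL^{2s/(s+1)}\le n^{-1-\gamma}$, where $\gamma=(s-1)/(2s+2)$. It remains to remove the logarithm.

Call $(u_1,u_2)$ a *$j$-fragile pair* if there are $m\le j-6$ and a point $x$ of level $m$ such that, in the notation of (P2),

- $u_1\in(x-2^{-j},x)$, and
- $u_2$ lies in the open middle half of the dyadic interval $Q$ with $Q'=[z+3h,z+4h]$.

For negative $a$, use $(x,x+2^{-j})$ in the first condition.

The interval $J_0$ contains no $j_0$-fragile pair $(U_i,U_k)$. Indeed, for such a pair $A<h/4$, so $V_k$ and $\psi(V_k)$ both lie in $Q'$. But $U_i$ is moved across $x$, so by (P2) the points $V_i$ and $\psi(V_i)$ lie strictly on opposite sides of $Q'$. This contradicts the monotonicity of $\psi$.

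We now show that fragile pairs are plentiful. Fix $j$ with $(1+\gamma)\log_2n\le j\le\log^2n$, and cut $[0,1]$ into dyadic cells of length $\eta\in(1/(2n),1/n]$. Within one cell, each $m\le j-6$ with $2^{-m}<\eta$ contributes $j$-fragile pairs of planar measure
$$\eta2^{m-1}\cdot2^{-j}\cdot2^{-m-3}=\eta2^{-j}/16 .$$
These contributions are disjoint, and there are at least $c\log n$ of them.

Outside an event of probability $e^{-cn}$, the $U_i$ contain a Poisson process of intensity $n/2$. For this process the cells are independent. Each cell holds exactly two points, forming a $j$-fragile pair, with probability at least $cn^2\eta2^{-j}\log n$. A dyadic $J$ with $|J|\ge\eta$ therefore holds no such pair with probability at most
$$\exp(-cn^2|J|2^{-j}\log n).$$
Choose $K_2$ large and apply a union bound. With probability at least $1-Kn^{-s-2}$, for every $j$ in the above range and both signs, every dyadic $J$ with $n^2|J|2^{-j}\ge K_2$ contains a $j$-fragile pair of observations.

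On this event, either $A\le L^s\le r_n$, or $j_0$ is in the above range and $n^2|J_0|2^{-j_0}<K_2$. In the second case (3) gives $A^{1+1/s}\le Kn^{-2}$. □

PROOF OF THE UPPER BOUND IN THEOREM 3.2: Write $V_i=2^{-N_i}(1+T_{N_i}(U_i))$ and fix $d=\lceil4s\rceil$. Outside an event of probability $Kn^{-s-2}$, we have that

- $F_n$ and $G_n$ are uniformly within $n^{-1/3}$ of $F$ and $G$, and
- every $E^\pm(J,m,j)$ with $j\le\log^2n$ and measure at least $2^dK_0L$ contains some $U_i$ with $N_i=d$.

Then $F$ satisfies the constraints that define $\hat F_n^*$. For any solution $\tilde F$, define $\varphi,a,A,J_0,j_0$ as before, and suppose $A>K_1L^s$.

Let $k$ be the largest integer for which $h=2^{-k-2}$ satisfies $h^d\ge A$, and put $m=kd$. Then $4^dA\le2^{-m}<8^dA$, so $2^{-j_0}<2^{-m}<|J_0|$. The sets $E^\pm(J_0,m,j_0)$ have measure at least $8^{-d-1}|J_0|$, which exceeds $2^dK_0L$ for $K_1$ large. So some $U_i$ with $N_i=d$ is moved by $\varphi$ across a point of level $m$, by a distance of at most $h^d$.

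By (P3), $V_i$ is at distance at least $2^{-d}h$ from $2^{-d}(1+T_d(\varphi(U_i)))$. It is also at least that far from both endpoints of $[2^{-d},2^{1-d}]$. Hence it is at least that far from $2^{-e}(1+T_e(\varphi(U_i)))$ for every $e\in\mathbb N$. But
$$2^{-d}h\ge2^{-d}A^{1/d}\ge2^{-d}L^{1/4}>2n^{-1/3},$$
so the $i$th constraint is violated. Therefore $A\le K_1L^s$. □

## 4. The lower bounds

All three lower bounds use the same perturbations. Let $\chi\ge0$ be smooth, with maximum $1$ and support in $(0,1/4)$. Cut $[0,1]$ into $M=1/w$ dyadic windows $J_1,\dots,J_M$ of length $w$. For $\theta\in\{0,1\}^M$ put
$$F_\theta=I+\sum_p\theta_pa_p,\qquad a_p(x)=\delta\chi(x/w-p+1),\qquad\delta=c_0w^s .$$
For a small constant $c_0\le1$, every $F_\theta$ belongs to $\mathcal F_s$. Distinct $F_\theta$ are at distance $\delta$.

Each $F_\theta$ maps the first quarter of $J_p$ onto itself and fixes the rest of $J_p$. Since the digits $00$ flip to $01$ or $10$, the map $T$ sends this first quarter into one of the two inner quarters of $J_p'$.

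On $J_p$ let $\tau(x)=|T(x+a_p(x))-T(x)|$, so that $\tau\le w$. If $2^{-m}\le w$, then $\tau(x)>2^{-m}$ requires $x$ to lie at most $\delta$ below a multiple of $2^{-m}$. Such $x$ have measure at most $w\min\{1,\delta2^m\}$. Summing over $m$ gives
$$\int_{J_p}\tau\le Kw\delta\log(1/\delta).\tag{6}$$

PROOF OF THE LOWER BOUND IN THEOREM 3.2, WHICH ALSO COVERS $t\ge s$ IN THEOREM 3.1: This is the empty-window argument from noiseless interpolation (Bauer et al., 2017). Take $L/6<w\le L/3$, $G=I$, and $\theta$ uniformly distributed. The data are $(F_\theta^{-1}(U_i),V_i)$, where the $(U_i,V_i)$ are drawn from $\bar C$.

The maximal spacing of the $U_i$ is asymptotic to $L$ (Slud, 1978). So with probability tending to one, some window $J_p$ contains no $U_i$. Changing $\theta_p$ then leaves the data unchanged. The Bayes risk is therefore at least $(1/2-o(1))\delta\ge cL^s$. □

The next bound uses a known inequality of Harris type, whose short proof we include.

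**Lemma 4.1** *Let $(X_i)$ be a Poisson process with finite intensity measure $\mu$, and let $q$ be symmetric with values in $[0,1]$. Then*
$$\mathbb E\prod_{i<k}\big(1-q(X_i,X_k)\big)\ge\exp\Big(-\tfrac12\iint q\,d\mu\,d\mu\Big).$$

PROOF: Denote the product by $\Pi$, and its mean under intensity $\lambda\mu$ by $\Phi(\lambda)$. Adding a point $x$ lowers $\Pi$ by an amount between $0$ and $\Pi\sum_iq(x,X_i)$. The derivative formula for Poisson processes and Mecke's formula (Last and Penrose, 2017) give
$$\Phi'(\lambda)\ge-\int\mathbb E_\lambda\Big[\Pi\sum_iq(x,X_i)\Big]\mu(dx)\ge-\lambda\Phi(\lambda)\iint q\,d\mu\,d\mu .$$
Integrate, using $\Phi(0)=1$. □

PROOF OF THE LOWER BOUND IN THEOREM 3.1 FOR $t=1$: Choose $w\le\kappa n^{-2/(s+1)}<2w$, with $\kappa>0$ to be fixed below. Then $n^2w\delta\le\kappa^{s+1}$, and $nw$ grows like a power of $n$.

Let $\theta$ be uniform. Independently, let $\Gamma(v)$ be the first passage time of a Brownian motion to level $v$. The running maximum of this Brownian motion, capped at $1$, is a continuous distribution function $G$ with quantile function $\Gamma$. We use its law as the prior on $G$, so that $Y_i=\Gamma(T(F_\theta(X_i)))$.

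The increments of $\Gamma$ are independent. An increment over a gap of length $g$ has density $g(2\pi y^3)^{-1/2}e^{-g^2/(2y)}$. The Hellinger affinity of the laws for gaps $g$ and $g'$ is therefore
$$\Big(\frac{2gg'}{g^2+g'^2}\Big)^{1/2}\ge1-\frac{(g-g')^2}{g^2}.\tag{7}$$

We give the statistician a sample of Poisson$(2n)$ size, which is at least $n$ with probability tending to one. We also reveal $\Gamma$ at all multiples of $w$. The data then split into $M$ independent blocks. Block $p$ consists of the $X_i$ in $J_p$, the order of their $V_i$, and the increments of $\Gamma$ over the gaps into which these $V_i$ cut $J_p'$. Its law depends on $\theta$ only through $\theta_p$.

Let $\rho$ be the Hellinger affinity between the two laws of block $p$, and put $f=1+a_p'$. Then
$$\rho=\exp\Big(-n\int_{J_p}(1-\sqrt f)^2\Big)\,\mathbb E_*[\rho(X)].$$
Here $\rho(X)$ is the affinity given the $X_i$, and under $\mathbb E_*$ the $X_i$ form a Poisson process on $J_p$ with intensity $2n\sqrt f\le3n$. The first factor is at least $\exp(-Kn\delta^2/w)$, which tends to one.

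To bound $\rho(X)$, put
$$q(x,y)=\min\Big\{1,\ \frac{(\tau(x)+\tau(y))^2}{(T(x)-T(y))^2}\Big\}.$$
If $q(X_i,X_k)<1$ for all pairs, the order of the $V_i$ is the same for both values of $\theta_p$. If both outer quarters of $J_p'$ contain some $V_i$, the first and last gaps are the same too. In that case (7) gives
$$\rho(X)\ge\prod_{i<k}\big(1-q(X_i,X_k)\big),$$
and this is trivially true when some $q(X_i,X_k)=1$. An outer quarter is empty with probability $e^{-nw/2}$.

Since $T$ preserves Lebesgue measure and $\int_{\mathbb R}\min\{1,4\tau^2/r^2\}\,dr=8\tau$, we have $\iint_{J_p^2} q\le16\int_{J_p}\tau$. Lemma 4.1 and (6) now yield
$$\rho\ge\tfrac12\big(e^{-Kn^2w\delta\log n}-2e^{-nw/2}\big)\ge\tfrac14n^{-K\kappa^{s+1}},$$
with $K$ independent of $\kappa$.

The Bayes probability of misidentifying $\theta_p$ is at least $\rho^2/4$. By independence, the probability of identifying all of $\theta$ is at most $\exp(-M\rho^2/4)$. For small $\kappa$ this tends to zero, because $M\ge n^{2/(s+1)}/\kappa$. An estimate with error below $\delta/2$ identifies $\theta$. Hence $R_n(C)\ge(1/2-o(1))\delta\ge cr_n$. □

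For $t>1$ the prior on $G$ has to be smooth. We take it Gaussian and use the following elementary bound.

**Lemma 4.2** *Let $(Y,D)$ be jointly Gaussian vectors, with $\Sigma=\operatorname{Cov}Y$ nonsingular. If $\mathbb E|\Sigma^{-1/2}D|^2\le\varepsilon^2$, then the total variation distance between the laws of $Y$ and $Y+D$ is at most $K\varepsilon$.*

PROOF: We may assume that $Y$ is standard normal and $\varepsilon\le1/6$. The mean of $Y+D$ has norm at most $\varepsilon$. By Bessel's inequality, $\operatorname{Cov}(Y,D)$ has Hilbert–Schmidt norm at most $\varepsilon$. So the covariance of $Y+D$ is within $2\varepsilon+\varepsilon^2$ of the identity in that norm. The Kullback–Leibler divergence is then at most $K\varepsilon^2$, and Pinsker's inequality applies. □

PROOF OF THE LOWER BOUND IN THEOREM 3.1 FOR $1<t<s$: Put $k=\lceil t\rceil+2$ and $\sigma=n^{-t}/\log n$. Choose $w$ such that $w^{s+1}$ is of the order $n^{-t-1}(\log n)^{-k-3}$. Then
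$$nw\to\infty,\qquad n\delta\to0,\qquad\delta\ge cr_n(\log n)^{-2t-7}.$$
We test $F=I$ against $F=I+a_1$, and extend $\tau$ by zero outside $J_1$.

*The prior.* With $\xi_m$ i.i.d. standard normal, let $\Gamma=I+Z$, where
$$Z(v)=\sqrt2\sum_{m\ge1}\gamma_m\xi_m\sin(\pi mv),\qquad\gamma_m^2=\frac{\sigma^2}{n\,(1+(\pi m/n)^{2k})}.$$
For $j\le k-1$ we have $\operatorname{Var}Z^{(j)}(v)\le K\sigma^2n^{2j}$. Dudley's entropy bound gives $\mathbb E\|Z^{(j)}\|_\infty\le K\sigma n^j\sqrt{\log n}$ for $j\le k-2$. By interpolation,
$$\mathbb E\|Z\|_t\le K\sigma n^t\sqrt{\log n}\to0 .$$
So, with probability tending to one, $\Gamma$ is the quantile function of a member of $\mathcal F_t$. Conditioning on this event changes the law of the data by $o(1)$ in total variation. It therefore suffices to show that the two laws of the data under the unconditioned prior are at distance $o(1)$.

*Reduction to Gaussian vectors.* The two laws of $(X_1,\dots,X_n)$ are at distance at most $Kn\delta\to0$, so we may take the $X_i$ uniform under both hypotheses. Condition on them, and put $v_i=T(X_i)$. We must compare the Gaussian vectors $Y$ and $Y+D$, where
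$$Y_i=\Gamma(v_i),\qquad D_i=\Gamma\big(T(X_i+a_1(X_i))\big)-\Gamma(v_i).$$
Since $\mathbb E\,\Gamma'(v)^2\le4$, we have $\mathbb E[D_i^2\mid X]\le4\tau(X_i)^2$. By Minkowski's inequality, Lemma 4.2 applies with
$$\varepsilon=2\sum_i\tau(X_i)\,(\Sigma^{-1})_{ii}^{1/2}.$$

*Bounding $\Sigma^{-1}$.* A smooth function $\ell$ with compact support in $(0,1)$ has, in the reproducing kernel Hilbert space of $Z$, the squared norm
$$\|\ell\|_{\mathcal H}^2=\sigma^{-2}\Big(n\int\ell^2+n^{1-2k}\int(\ell^{(k)})^2\Big).$$
Suppose that $\ell(v_i)=1$ and that $\ell$ vanishes at the other $v_l$. The reproducing property gives $y_i^2\le\|\ell\|_{\mathcal H}^2\,y^\top\Sigma y$ for all $y\in\mathbb R^n$. As the $v_i$ are a.s. distinct, $\Sigma$ is nonsingular and $(\Sigma^{-1})_{ii}\le\|\ell\|_{\mathcal H}^2$.

Fix $i$ with $\tau(X_i)>0$. Then $v_i$ is at distance at least $w/4>1/n$ from $0$ and $1$. Let $d_1<d_2<\cdots$ be the distances from $v_i$ to the other $v_l$. Put $x_l=\min\{nd_l,1\}$ and $r=x_k/n$. With a fixed smooth $\chi_0$ supported in $(-1,1)$ and satisfying $\chi_0(0)=1$, take
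$$\ell(v)=\chi_0\Big(\frac{v-v_i}{r}\Big)\prod_{l:\ 0<|v_l-v_i|<r}\frac{v_l-v}{v_l-v_i}.$$
The product has at most $k-1$ factors, so $|\ell^{(j)}|\le Kr^{-j}\prod_{l<k}(x_k/x_l)$ for $j\le k$. It follows that
$$(\Sigma^{-1})_{ii}^{1/2}\le\frac{K}{\sigma\,x_1\cdots x_{k-1}\,x_k^{1/2}}\le\frac{K}{\sigma\,x_1\cdots x_k}.$$

*Averaging over the design.* The $v_l$ are i.i.d. uniform. The event $\mathcal E$ that they are all at least $n^{-3}$ apart has probability at least $1-1/n$. On $\mathcal E$,
$$\frac1{x_1\cdots x_k}\le\sum_{S}\prod_{l\in S}\frac{\mathbf 1\{n^{-3}\le|v_l-v_i|<1/n\}}{n|v_l-v_i|},$$
where $S$ ranges over the sets of at most $k$ indices other than $i$, including the empty set. Given $X_i$, the factors are independent, and each has mean at most $4\log n/n$. So the sum has conditional mean at most $K\log^kn$. With (6) we obtain
$$\mathbb E[\varepsilon\mathbf 1_{\mathcal E}]\le K\,n\cdot w\delta\log n\cdot\sigma^{-1}\log^kn=Kn^{t+1}w\delta\log^{k+2}n\to0 .$$
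The total variation distance between the two laws of the data thus tends to zero. Le Cam's two-point bound gives $R_n(C)\ge(1/2-o(1))\delta$. □
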